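# On the Determinant Criterion Trained on Its Own Decisions for High Dimensional Classification of General Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The determinant-based criterion of Saranadasa (1993), extended to general populations by Li and Yao (2016), tries a new observation in each group and picks the group giving the smaller within-group determinant. We ask what happens if the observation is left there and the next one is classified against the enlarged groups. When the dimension is proportional to the sample size, we prove that the whole learning curve is determined by three scalar differential equations. The covariance matrix is arbitrary and unknown, and the populations need only slightly more than four moments. For balanced groups and a delocalized mean difference, we find the exact condition under which the first unlabeled observations help. The limiting error eventually reaches that of the oracle, at a rate with a phase transition at Mahalanobis distance 3.13. For a localized mean difference and heavy-tailed components, it can instead tend to 1/2, however small the ratio of dimension to training sample size.

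## 1 Introduction

Updating a classifier with observations that it has classified itself is an old idea, now called self-training. Scudder (1965) analyzed such decision-directed machines. McLachlan (1975), Titterington (1976) and McLachlan and Ganesalingam (1982) studied the updating of discriminant functions with unclassified cases, and O'Neill (1978) computed the information that these cases carry. These works keep the dimension fixed. Jackson and Landgrebe (2001) proposed the idea as a remedy for small training samples in high dimension.

Sharp high dimensional results are more recent. Oymak and Gulcu (2020) found the limiting error of a self-trained averaging rule for isotropic normal populations, with a fresh batch of data in each round. They also studied least squares with infinitely many unlabeled observations and showed that it can stall. Takahashi (2022) treated regularized linear rules on fresh normal batches by the replica method. Frei et al. (2022) gave sample size bounds for a gradient method, and Wu et al. (2026) obtained risk recursions for self-trained linear regression. To our knowledge, no exact learning curve is available for a discriminant rule that re-estimates an unknown covariance matrix from all its past decisions, even for normal populations. The difficulty is that every assigned label depends on all earlier observations, and all of them remain in the matrix being inverted.

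The D-criterion of Saranadasa (1993) leads directly to this problem. Let $\Pi_1,\Pi_2$ be $p$-dimensional populations with means $\boldsymbol\mu_1,\boldsymbol\mu_2$ and covariance matrix $\boldsymbol\Sigma=\Gamma\Gamma'$. Training samples of sizes $n_1,n_2$ are given, and $n=n_1+n_2$. For a new observation $\mathbf z$, let $\mathbf A_j$ be the within-group matrix of sums of squares and products after $\mathbf z$ has been added to group $j$. The criterion chooses $\Pi_1$ when
$$\det(\mathbf A_1)\le\det(\mathbf A_2).\tag{1}$$
The same objective is used for clustering by Friedman and Rubin (1967). Li and Yao (2016) derived the asymptotic error of (1) without assuming normality.

In making its decision, rule (1) has already computed the updated within-group matrix. The *sequential D-criterion* keeps that matrix: observations $\mathbf z_1,\mathbf z_2,\ldots$ are classified in turn by (1), and each stays in the group chosen for it. The procedure has no tuning parameter.

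Write $\tilde{\boldsymbol\mu}=\Gamma^{-1}(\boldsymbol\mu_2-\boldsymbol\mu_1)=\Delta\mathbf e$, where $\|\mathbf e\|=1$ and $\Delta$ is the Mahalanobis distance. We consider two scenarios, which for $\Gamma=\mathbf I$ correspond to those of Li and Yao.

1. *Localized scenario*: $\mathbf e=n_0^{-1/2}(\mathbf 1_{n_0}',\mathbf 0_{p-n_0}')'$ with $n_0$ fixed.
2. *Delocalized scenario*: $\max_l|e_l|\to0$.

Our main contribution is the limit of the entire error trajectory of the sequential D-criterion, for general populations in both scenarios. The formula of Li and Yao is its initial value in the delocalized scenario. We then show that the two scenarios can have opposite outcomes for the same component distribution and the same $\Delta$.

Section 2 gives the limit theorem. Section 3 determines when the unlabeled observations help and where the procedure ends up. Section 4 concludes, and the proofs are in the appendix.

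## 2 The sequential D-criterion

### 2.1 Data generation model

We use the model of Bai and Saranadasa (1996), as Li and Yao do, and add a stream of new observations. The matrix $\Gamma$ is invertible and otherwise arbitrary.

(a) Under $\Pi_1$ an observation is $\Gamma\mathbf X^*+\boldsymbol\mu_1$, where the components $x_l^*$ of $\mathbf X^*$ are i.i.d. with mean 0 and variance 1.

(b) Under $\Pi_2$ it is $\Gamma\mathbf Y^*+\boldsymbol\mu_2$, with i.i.d. standardized components $y_l^*$. The laws of $x_1^*$ and $y_1^*$ may differ, and do not depend on $p$.

(c) The $\mathbf z_j$ are i.i.d. and independent of the training samples. Each comes from $\Pi_1$ with probability $\lambda_z\in(0,1)$ and from $\Pi_2$ otherwise.

Let $P_m(2|1)$ and $P_m(1|2)$ be the two misclassification probabilities after $m$ new observations have been placed, conditionally on all data seen so far.

### 2.2 Asymptotic misclassification probability

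Give the two groups the labels $\ell=-1$ and $\ell=1$. Suppose that they currently hold $k$ observations, with mean label $\bar\ell_k$. Regress the labels on an intercept and the $p$ variables. Let RSS and $\mathrm{TSS}=k(1-\bar\ell_k^2)$ be the residual and total sums of squares. Let $s$ be the predicted value at $\mathbf z$, and let $L=(1,\mathbf z')(\mathbb X'\mathbb X)^{-1}(1,\mathbf z')'$, where $\mathbb X$ is the design matrix.

Expand the Gram determinant of the centered variables and labels in two ways. This gives the classical fact that the within-group determinant is RSS/TSS times a factor not depending on the labels; see Davis et al. (2021) for a related use in clustering. Adding $\mathbf z$ with label $\ell$ increases RSS by $(\ell-s)^2/(1+L)$ and TSS by $k(\ell-\bar\ell_k)^2/(k+1)$. Hence, when $\mathbb X$ has full rank, (1) chooses $\Pi_2$ exactly when
$$s>\bar\ell_k\,\frac{(1+L)\,\mathrm{RSS}+1+s^2}{(k+1)(1-\bar\ell_k^2)+1+\bar\ell_k^2}.\tag{2}$$

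We now describe the limit as $p/n\to y$ and $n_1/n\to\lambda$. Put $a=\Delta/2$ and $t_0=1/y$. Let $\varepsilon=\pm1$ be a true label, and set
$$U=\varepsilon a+\eta,\qquad \mathbf U=(1,U)'.$$
In the delocalized scenario, $\eta$ is standard normal given $\varepsilon$. In the localized scenario it is distributed as $n_0^{-1/2}\sum_{l\le n_0}x_l^*$ if $\varepsilon=-1$, and as $n_0^{-1/2}\sum_{l\le n_0}y_l^*$ if $\varepsilon=1$. Let $Z$ be an independent standard normal variable. Expectations are written $E_0$ when $P(\varepsilon=-1)=\lambda$, and $E$ when $P(\varepsilon=-1)=\lambda_z$.

The time $t$ is the total number of observations divided by $p$. The unknown functions are $\boldsymbol\beta(t)=(\beta_0,\beta_1)'$ and $\sigma(t)>0$. Define
$$\mathbf B=t_0E_0\mathbf U\mathbf U'+(t-t_0)E\,\mathbf U\mathbf U',\qquad \bar\ell=(\mathbf B\boldsymbol\beta)_1/t,$$
$$\kappa=\frac{\bar\ell}{1-\bar\ell^2}\Big(\frac{t-\boldsymbol\beta'\mathbf B\boldsymbol\beta}{t-1}-\sigma^2\Big),\qquad S(t)=\boldsymbol\beta'\mathbf U+\sigma Z-\kappa .$$
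The limiting system is
$$\frac{d}{dt}(\mathbf B\boldsymbol\beta)=E(\mathbf U\operatorname{sgn}S),\tag{3}$$
$$\frac{d}{dt}\{t(t-1)\sigma^2\}=E(\operatorname{sgn}S-\boldsymbol\beta'\mathbf U)^2+2(t-1)\sigma E(Z\operatorname{sgn}S),\tag{4}$$
started from
$$\boldsymbol\beta(t_0)=(E_0\mathbf U\mathbf U')^{-1}E_0(\varepsilon\mathbf U),\qquad \sigma^2(t_0)=\frac{E_0\{\varepsilon-\boldsymbol\beta(t_0)'\mathbf U\}^2}{t_0-1}.\tag{5}$$

**Theorem 1.** *In the model (a)–(c) and in either scenario, suppose that:*

1. *$p/n\to y\in(0,1)$, $n_1/n\to\lambda\in(0,1)$, and $\Delta>0$ is fixed;*
2. *$E|x_1^*|^{2\nu}+E|y_1^*|^{2\nu}<\infty$ for some $\nu>2$.*

*Then (3)–(5) has a unique solution on $[t_0,\infty)$. For every $T>0$, in probability,*
$$\max_{0\le m\le Tp}\Big|P_m(2|1)-P\{S(t_0+m/p)>0\mid\varepsilon=-1\}\Big|\to0 .$$
*The same holds for $P_m(1|2)$ and $P\{S<0\mid\varepsilon=1\}$.*

Appendix A.1 contains the proof. In standardized coordinates, $\beta_1$ is the fitted coefficient along $\mathbf e$ and $\sigma$ is the length of the other $p-1$ coefficients. The last term of (4) is the effect of self-training: each assigned label is correlated with the current estimation noise and reinforces it. The limit never depends on $\boldsymbol\Sigma$. In the delocalized scenario it does not depend on the component distributions either, which may be skewed, discrete and different from each other.

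At $t=t_0$, direct calculation gives $\kappa=\beta_0$ and
$$\frac{\sigma^2}{\beta_1^2}=\tau_0^2:=\frac{y}{1-y}\Big\{1+\frac1{\lambda(1-\lambda)\Delta^2}\Big\}.$$
The initial error is therefore $P(\eta+\tau_0Z>a\mid\varepsilon=-1)$. For normal $\eta$ it equals
$$\Phi(\vartheta_1),\qquad\vartheta_1=-\frac{\Delta^2\sqrt{1-y}}{2\sqrt{\Delta^2+y/\{\lambda(1-\lambda)\}}},\tag{6}$$
which is the value in Theorem 1 of Li and Yao. In the localized scenario the law of $\eta$ enters, so (6) should be read under a delocalization condition when the populations are not normal.

## 3 The effect of unlabeled observations

In this section $\lambda=\lambda_z=1/2$. In the localized scenario we also assume that $x_1^*$ and $y_1^*$ have the same symmetric law. By symmetry and uniqueness, $\beta_0=\kappa=0$ at all times. Both errors then have the limit
$$P(t)=P\{\eta+\tau(t)Z>a\},\qquad\tau=\sigma/\beta_1 .$$
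The oracle, Fisher's rule with known parameters, corresponds to $\tau=0$. Random guessing corresponds to $\tau=\infty$. In all statements about $P(t)$, the limit $p\to\infty$ is taken first.

### 3.1 Delocalized scenario

Let $P_{\rm lab}(t)$ be the limiting error with $tp$ correctly labeled observations, that is, (6) with $y=1/t$. With $\phi$ the standard normal density, put
$$v=1+a^2,\qquad \mu_a=E|U|=a\{2\Phi(a)-1\}+2\phi(a),$$
$$\gamma=2-\frac{4v\phi(a)}{\mu_a},\qquad A=\frac{a\phi(a)\,v\,(v-\mu_a^2)}{2\mu_a^2}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, in the delocalized scenario with $\lambda=\lambda_z=1/2$, the following hold.*

1. *The initial slopes satisfy $\dot P(t_0)=w\,\dot P_{\rm lab}(t_0)$, where*
$$w=1-(1-y)(4+\Delta^2)\Phi(\vartheta_1).$$
*Thus the error initially falls if $w>0$ and rises if $w<0$.*
2. *For each $y<1/2$ there is $c>0$ such that, for all sufficiently small $\Delta$, $P(t)>P(t_0)$ throughout $t_0<t\le\exp(c\Delta^{-6})$.*
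3. *For every $y$ and $\Delta$, $P(t)\to\Phi(-\Delta/2)$ as $t\to\infty$. The exponent $\gamma$ increases strictly from 0 to 2 with $\Delta$, and equals 1 at $\Delta_c\approx3.13$. For some $A'=A'(y,\Delta)>0$,*
$$P(t)-\Phi(-\Delta/2)\sim\begin{cases}A'\,t^{-\gamma},&\Delta<\Delta_c,\\ A\,t^{-1}\log t,&\Delta=\Delta_c,\\ A\,(\gamma-1)^{-1}t^{-1},&\Delta>\Delta_c.\end{cases}$$

The proof is in Appendix A.2. By part 1, each of the first unlabeled observations is worth exactly $w$ labeled ones. As $\Delta\to0$, $w\to2y-1$. For a weak signal, self-training thus initially helps when $n<2p$ and hurts when $n>2p$. Part 2 shows that the harm lasts for a time exponential in $\Delta^{-6}$, although by part 3 it is always repaired in the end.

Three regimes like those of part 3 are familiar in stochastic approximation (Chung 1954). Above $\Delta_c$ the procedure attains the supervised rate $1/t$, with relative efficiency $(\gamma-1)\mu_a^2/\{a^2(v-\mu_a^2)\}$. This is about 0.51 at $\Delta=4$. Below $\Delta_c$ the rate is slower, and $\gamma\sim\Delta^4/24$ for small $\Delta$.

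Table 1 gives values computed from these formulas. The uncorrelated design in the simulations of Li and Yao has $y=1/4$ and $\Delta^2=10$. It lies almost on the boundary of part 1, with $w\approx-0.01$.

**Table 1.** Initial worth $w$ of an unlabeled observation and long-run exponent $\gamma$

| $\Delta$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $w$ at $y=1/4$ | −0.42 | −0.32 | −0.06 | 0.30 |
| $w$ at $y=3/4$ | 0.44 | 0.29 | 0.16 | 0.10 |
| $\gamma$ | 0.03 | 0.34 | 0.92 | 1.46 |

### 3.2 Localized scenario

A *normal scale mixture* is the law of $\sqrt V Z$, where $V>0$ is independent of $Z$ and $EV=1$. Examples are the standardized Student's $t$, Laplace and contaminated normal laws.

**Theorem 3.** *Under the assumptions of Theorem 1, in the localized scenario with $\lambda=\lambda_z=1/2$, the following hold.*

1. *Suppose the common component law is a non-normal scale mixture. For each $n_0$ there is $\Delta_0>0$ such that $P(t)\to1/2$ for every $\Delta<\Delta_0$ and every $y\in(0,1)$.*
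2. *Suppose the components are Laplace and $n_0=1$. Then $P(t)\to1/2$ for every $y\in(0,1)$ if and only if $\Delta\le\sqrt2\,\alpha_*\approx1.044$, where $\alpha_*e^{\alpha_*}=1+\alpha_*^2$. If $\Delta^4\ge24$, then for every $y$ the error tends to the oracle value $\frac12e^{-\Delta/\sqrt2}$.*

The proof is in Appendix A.3. For example, take Laplace components, $\Delta=1$ and a small $y$. If the mean difference is delocalized, the error tends to the oracle value 30.9%. If it lies in a single component, the error starts near the better value 24.7% and tends to 50%.

The mechanism is known in blind equalization. For large $t$, (3)–(4) approximately descends $E(|S|-1)^2$, the cost function of Sato (1975), whose dependence on the tails of the source was analyzed by Benveniste et al. (1980). This cost favors projections with lighter tails than the normal. In the delocalized scenario, the projection on $\mathbf e$ is an equal mixture of two normal laws and has this property. In the localized scenario, heavy tails can outweigh the separation of the groups, and the rule then turns away from $\mathbf e$.

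## 4 Conclusion

We have obtained the exact high dimensional learning curve of the D-criterion when it keeps its own decisions, for general populations with an unknown covariance matrix. With balanced groups and a delocalized mean difference, the procedure eventually matches the oracle, but it can do harm for a very long time first. With a weak localized mean difference and heavy tails, it can lose all the information in the training sample.

Theorem 1 covers unequal group proportions, but we have analyzed the resulting system only in the balanced case. The theorem is also limited to streams of length $O(p)$, so the long-run statements are iterated limits.

## Appendix: Technical proofs

Throughout, $c$ and $C$ are positive constants and $\epsilon_p\to0$ is a deterministic sequence. They may change from line to line. A prime denotes transposition without conjugation.

### A.1 Proof of Theorem 1

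The proof follows resolvent statistics along the run, as Collins-Woodfin et al. (2023) do for stochastic gradient descent. Here the resolvent belongs to a random matrix that changes at every step. We handle this by moving along characteristics, a standard device in random matrix theory (see von Soosten and Warzel 2019).

We start with two known results. The first is Theorem 3.10 of Bai and Silverstein (2010), rescaled. The second is the main theorem of Dabagia and Fernandez (2024).

**Lemma 1.** *Let $\mathbf X$ be a $p\times k$ matrix with independent entries of mean 0, variance 1 and uniformly bounded fourth moments.*

1. *If $k/p\to t>0$, the spectral distribution of $\mathbf X\mathbf X'/p$ converges almost surely to a law on $[0,\infty)$ whose Stieltjes transform $g=g(t,\zeta)$ satisfies $1+\zeta g=tg/(1+g)$. For $t>1$ its support lies in $[(\sqrt t-1)^2,\infty)$.*
2. *For $k\ge p$ and $\epsilon>0$, $P\{s_{\min}(\mathbf X)\le\epsilon(\sqrt{k+1}-\sqrt p)\}\le(C\epsilon)^{k-p+1}+e^{-ck}$.*

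Put $\omega=1/(1+g)$ and $\partial=\partial/\partial\zeta$. The equation for $g$ gives
$$1+\zeta g=tg\omega,\qquad \partial_tg=-\omega\,\partial g,\qquad g(t,0)=1/(t-1)\ \ (t>1).\tag{7}$$
To the left of the support, $\operatorname{Re}g\ge0$. Hence $|\omega|\le1$ and $\operatorname{Re}\omega\ge0$ there.

The next lemma is a weighted Berry–Esseen bound. Related estimates for random signs appear in Matulef et al. (2010). Our argument needs an error that is linear in $\|\mathbf w\|_\infty$.

**Lemma 2.** *Let $\mathbf X$ be a vector of independent standardized variables with bounded third absolute moments, and let $\mathbf Z$ be a standard normal vector. For $\|\mathbf w\|=1$, $\|\mathbf x\|\le1$, $j=0,1,2$ and every interval $I$,*
$$\big|E[(\mathbf x'\mathbf X)^j;\,\mathbf w'\mathbf X\in I]-E[(\mathbf x'\mathbf Z)^j;\,\mathbf w'\mathbf Z\in I]\big|\le C\|\mathbf w\|_\infty .$$

*Proof of Lemma 2.* By linearity it suffices to treat the weights $(b+\mathbf x'\mathbf X)^2$ with $b=0,\pm1$. The two measures in $I$ are then positive with equal mass, and the normal one has a bounded density. We compare their Fourier transforms for $|s|\le c/\|\mathbf w\|_\infty$.

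Replace $X_l$ by $Z_l$ one index at a time. At step $l$, let $Y_r$ ($r\ne l$) be the other variables, and put $B=b+\sum_{r\ne l}x_rY_r$ and $J=\sum_{r\ne l}w_rY_r$. The transform changes by
$$\sum_{j=0}^2\binom2jx_l^j\,E(B^{2-j}e^{isJ})\,\big\{EX_l^je^{isw_lX_l}-EZ_l^je^{isw_lZ_l}\big\}.$$
Since two moments match, the brace is at most $C|sw_l|^{3-j}$ in modulus. In the given range of $s$,
$$|Ee^{isw_rY_r}|\le e^{-s^2w_r^2/3},\qquad|EY_re^{isw_rY_r}|\le|sw_r|,\qquad|EY_r^2e^{isw_rY_r}|\le1 .$$
Expanding $B^{2-j}$ and using $\sum|x_rw_r|\le1$ gives $|E(B^{2-j}e^{isJ})|\le C(1+s^2)e^{-s^2/3}$. Also $\sum_l|x_l|^j|w_l|^{3-j}\le\|\mathbf w\|_\infty$. The two transforms therefore differ by at most $C\|\mathbf w\|_\infty|s|(1+s^4)e^{-s^2/3}$. Esseen's smoothing inequality gives the claim. ∎

The third lemma is a stability estimate, which will be used twice. Write $E_k$ for conditional expectation given the past at step $k$.

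**Lemma 3.** *Let $k$ run over $O(p)$ consecutive integers starting from $k_0$, and let $k^*$ be a stopping time. Let $D_k$ be decreasing compact convex sets, all inside a fixed compact subset of an open half-plane $\Omega$. Suppose $|\omega_k|\le1$ and $\zeta-\omega_k(\zeta)/p\in D_k$ for $\zeta\in D_{k+1}$.*

*Consider $O(p)$ adapted sequences $(Y_k)$ of analytic functions on $\Omega$, and put $d_k=\max_Y\sup_{D_k}|Y_k|$. Suppose that, for $k<k^*$:*

1. *$|Y_k|\le C$ and $E_k|Y_{k+1}-Y_k|^\nu\le Cp^{-\nu}$ on $\Omega$;*
2. *$|pE_k(Y_{k+1}-Y_k)+\omega_k\partial Y_k|\le C(d_k+\epsilon_p)$ on $D_k$.*

*Then $\max_{k\le k^*}d_k\le Cd_{k_0}+o_P(1)$.*

*Proof of Lemma 3.* Let $\Lambda_k=\sum_{j<k\wedge k^*}(Y_{j+1}-E_jY_{j+1})$, which is analytic on $\Omega$. Burkholder's inequality gives $E\max_k|\Lambda_k(\zeta)|^\nu\le Cp^{-\nu/2}$ at each point. By Cauchy's formula on a fixed contour, the same bound holds with the supremum over $D_{k_0}$ inside the expectation, for $\Lambda_k$ and its first two derivatives. Let $\bar\Lambda$ be the largest of these suprema over all $k$ and all sequences. Since $\nu/2>1$, a union bound gives $\bar\Lambda=o_P(1)$.

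Put $\tilde Y_k=Y_k-\Lambda_k$. For $k<k^*$ and $\zeta\in D_{k+1}$, condition 2 and Taylor's formula yield
$$|\tilde Y_{k+1}(\zeta)-\tilde Y_k(\zeta-\omega_k(\zeta)/p)|\le Cp^{-1}(d_k+\bar\Lambda+\epsilon_p).$$
Define $\tilde d_k$ from the $\tilde Y_k$ as $d_k$ is defined from the $Y_k$. Then $|\tilde d_k-d_k|\le\bar\Lambda$ and
$$\tilde d_{k+1}\le(1+C/p)\tilde d_k+C(\bar\Lambda+\epsilon_p)/p.$$
Iterating over $O(p)$ steps proves the lemma. ∎

**Step 1: the limiting system.** Regard $\mathbf B\boldsymbol\beta$ and $t(t-1)\sigma^2$ as the unknowns. The right sides of (3)–(4) are locally Lipschitz where $\sigma>0$ and $|\bar\ell|<1$. By (3), $\boldsymbol\beta$ is bounded on bounded intervals and $t(1-|\bar\ell|)$ is nondecreasing. Since $0\le E(Z\operatorname{sgn}S)\le1$, (4) shows that $t(t-1)\sigma^2$ is nondecreasing and does not explode. So there is a unique global solution.

We put the system in matrix form. Let $\boldsymbol\iota=(0,0,1)'$ and
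$$\boldsymbol\theta=(-\boldsymbol\beta',1)',\qquad\chi=E(Z\operatorname{sgn}S)/\sigma,\qquad\mathbf K=\chi\boldsymbol\theta\boldsymbol\iota'.$$
Let $\mathbf V(t)$ be the second moment matrix of $(1,U,\operatorname{sgn}S)'$ under $E$, and $\mathbf V_0$ that of $(1,U,\varepsilon)'$ under $E_0$. Put $\mathbf M=t_0\mathbf V_0+\int_{t_0}^t\mathbf V$. By (3) and (5),
$$\mathbf M\boldsymbol\theta=(t-\boldsymbol\beta'\mathbf B\boldsymbol\beta)\boldsymbol\iota .$$
Define $\mathbf H(t)$ by adding to $\mathbf M/t$ the multiple of $\boldsymbol\iota\boldsymbol\iota'$ that makes $\mathbf H\boldsymbol\theta=(t-1)\sigma^2\boldsymbol\iota$. Then $\mathbf H(t_0)=\mathbf V_0$ and
$$\frac d{dt}(t\mathbf H)=\mathbf V+\mathbf H\mathbf K+\mathbf K'\mathbf H.\tag{8}$$
Indeed, each side differs from $\mathbf V$ by a multiple of $\boldsymbol\iota\boldsymbol\iota'$. Their quadratic forms at $\boldsymbol\theta$ agree by (4), because $\dot{\boldsymbol\theta}'\boldsymbol\iota=0$.

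The matrix $\mathbf R=\mathbf M-\mathbf H$ has leading $2\times2$ block $(1-1/t)\mathbf B$, and $\mathbf R\boldsymbol\theta$ is a multiple of $\boldsymbol\iota$. The number $\boldsymbol\theta'\mathbf R\boldsymbol\theta$ is positive at $t_0$, and by (8) its derivative is
$$(1-1/t)E(\operatorname{sgn}S-\boldsymbol\beta'\mathbf U-\sigma Z)^2\ge0.$$
Hence $\mathbf R$ is positive definite at all times. Note also that $\kappa=\bar\ell\,\boldsymbol\theta'\mathbf R\boldsymbol\theta/\{(t-1)(1-\bar\ell^2)\}$.

Finally let $\mathbf F(t,\zeta)=(1+\zeta g)\mathbf H(t)$, and write $\nabla Y(\zeta)=\{Y(\zeta)-Y(0)\}/\zeta$. Then $\nabla\mathbf F=g\mathbf H$, and (7)–(8) give
$$\partial_t\mathbf F=\omega\{g\mathbf V+(\nabla\mathbf F)\mathbf K+\mathbf K'\nabla\mathbf F-\partial\mathbf F\}.\tag{9}$$

**Step 2: exact recursions.** The procedure is affine invariant. We may therefore write the observations, training sample first, as $\mathbf v_i=\varepsilon_ia\mathbf e+\mathbf v_i^*$, where $\mathbf v_i^*$ has i.i.d. standardized components given $\varepsilon_i$. Let $\ell_i$ be the label used for $\mathbf v_i$, and put
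$$u_i=\mathbf e'\mathbf v_i,\qquad\boldsymbol\xi_i=(\mathbf I-\mathbf e\mathbf e')\mathbf v_i^*,\qquad\mathbf h_i=(1,u_i,\ell_i)',$$
$$\mathbf T_k=\frac1p\sum_{i\le k}\boldsymbol\xi_i\boldsymbol\xi_i',\qquad\mathbf Q_k=\frac1p\sum_{i\le k}\boldsymbol\xi_i\mathbf h_i',\qquad\mathbf M_k=\frac1p\sum_{i\le k}\mathbf h_i\mathbf h_i' .$$
View $\mathbf T_k$ as an operator on $\mathbf e^\perp$. Let $\mathbf G_k=(\mathbf T_k-\zeta)^{-1}$ there, extended by $\mathbf G_k\mathbf e=\mathbf 0$. Define
$$g_k=p^{-1}\operatorname{tr}\mathbf G_k,\qquad\mathbf W_k=\mathbf G_k\mathbf Q_k,\qquad\mathbf F_k=\mathbf Q_k'\mathbf G_k\mathbf Q_k .$$
Thus $\mathbf W_k$ is $p\times3$ and $\mathbf F_k$ is $3\times3$.

The matrices $\mathbf T_k$ do not depend on the assigned labels, and they increase with $k$. By Lemma 1(2), there is $r>0$ with $3r\le(\sqrt{t_0}-1)^2$ such that $\lambda_{\min}(\mathbf T_n)\ge3r$ with probability tending to one. We work in two phases:

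- *Training:* $0\le k\le n$, $t=k/p$, and $\Omega=\{\operatorname{Re}\zeta<-1\}$.
- *Stream:* $n\le k\le n+Tp$, $t=t_0+(k-n)/p$, and $\Omega=\{\operatorname{Re}\zeta<2r\}$, on the event $\lambda_{\min}(\mathbf T_n)\ge3r$.

In each phase $\|\mathbf G_k\|\le C$ on $\Omega$. Also $|g_{k+1}-g_k|\le C/p$, because $\mathbf G_{k+1}-\mathbf G_k$ has rank at most one. Apply Lemma 1(1) on a grid of times, conditionally on the true labels; compression to $\mathbf e^\perp$ does not change the limit, by interlacing. It follows that, for a suitable $\epsilon_p$ and with probability tending to one,
$$\sup_\Omega|g_k-g(t,\cdot)|\le\epsilon_p\quad\text{for all }k.\tag{10}$$

Write $(\boldsymbol\xi,\mathbf h)$ for the data of observation $k+1$. Put $q=\boldsymbol\xi'\mathbf G_k\boldsymbol\xi/p$ and $\mathbf r=\mathbf h-\mathbf W_k'\boldsymbol\xi$. The Sherman–Morrison formula gives the recursive least squares identities
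$$\mathbf W_{k+1}-\mathbf W_k=\frac{\mathbf G_k\boldsymbol\xi\mathbf r'}{p(1+q)},\qquad\mathbf F_{k+1}-\mathbf F_k=\frac1p\Big(\mathbf h\mathbf h'-\frac{\mathbf r\mathbf r'}{1+q}\Big).\tag{11}$$

Suppose that $\|\mathbf M_k\|\le C$ and that (10) holds at $k$. The joint Gram matrix of the $(\boldsymbol\xi_i,\mathbf h_i)$ is positive semidefinite, so $\mathbf Q_k=\mathbf T_k^{1/2}\mathbf N$ with $\mathbf N'\mathbf N\preceq\mathbf M_k$. Hence $\|\mathbf W_k\|$ and $\|\mathbf F_k\|$ are bounded on $\Omega$.

By Rosenthal's inequality, each entry of $\mathbf h$, $\mathbf r$ and $\mathbf G_k\boldsymbol\xi$ has a bounded conditional moment of order $2\nu$. Moreover $\operatorname{Re}q\ge0$, so $|1+q|\ge1$. The entries of $\mathbf M_k,\mathbf W_k,\mathbf F_k$ thus satisfy condition 1 of Lemma 3.

The usual variance bound for quadratic forms gives $E_k|q-g_k|^2\le C/p$, and $|(1+q)^{-1}-\omega|\le|q-g|$. Since $E_k\boldsymbol\xi\boldsymbol\xi'=\mathbf I-\mathbf e\mathbf e'$ and $\partial\mathbf G_k=\mathbf G_k^2$, (11) yields, entry by entry,
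$$pE_k(\mathbf W_{k+1}-\mathbf W_k)=\omega\{\mathbf G_kE_k(\boldsymbol\xi\mathbf h')-\partial\mathbf W_k\}+O(\epsilon_p),\tag{12}$$
$$pE_k(\mathbf F_{k+1}-\mathbf F_k)=\omega\{gE_k(\mathbf h\mathbf h')+\mathbf W_k'E_k(\boldsymbol\xi\mathbf h')+E_k(\mathbf h\boldsymbol\xi')\mathbf W_k-\partial\mathbf F_k\}+O(\epsilon_p).\tag{13}$$

**Step 3: the training phase.** Here the labels are deterministic, so $E_k(\boldsymbol\xi\mathbf h')=\mathbf 0$. Also $\mathbf M_k\preceq\mathbf M_n$, and $\mathbf M_n\to t_0\mathbf V_0$ in probability.

Apply Lemma 3 to the entries of $\mathbf W_k$ and $\mathbf F_k-g\omega\,E\mathbf M_k$, all of which vanish at $k=0$. Take for $D_k$ the disc with center $-t_0-4$ and radius $1+(n-k)/p$. Stop when (10) fails or $\|\mathbf M_k\|>t_0\|\mathbf V_0\|+1$. The function $g\omega$ and its $t$-derivative are bounded on $\Omega$, so condition 1 holds. Condition 2 follows from (12)–(13) and $\partial_t(g\omega)=-\omega\,\partial(g\omega)$.

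By (7), we conclude that all entries of $\mathbf W_n$ and $\mathbf F_n-\mathbf F(t_0,\cdot)$ are uniformly $o_P(1)$ on a fixed disc. With probability tending to one they are analytic and uniformly bounded on $\{\operatorname{Re}\zeta<2r\}$. By Montel's theorem and the identity theorem, they are uniformly $o_P(1)$ on each compact subset of this half-plane.

**Step 4: one new observation.** In the stream phase, let
$$D_k=\{\operatorname{Re}\zeta\le r,\ |\zeta|\le r+t_0+T-t\}.$$
Let $d_k$ be the largest modulus on $D_k$ of an entry of
$$\mathbf M_k-\mathbf M(t),\qquad\mathbf F_k-\mathbf F(t,\cdot),\qquad\mathbf W_k.\tag{14}$$
Step 3 shows that $d_n=o_P(1)$. Let $k^*$ be the first $k$ at which (10) fails or $d_k$ exceeds a sufficiently small constant $d_*$. Set $k^*=n$ if $\lambda_{\min}(\mathbf T_n)<3r$. Write $\mathcal O$ for a quantity of Euclidean norm at most $C(d_k+\epsilon_p)$.

**Lemma 4.** *For $k<k^*$, the label $\ell$ assigned to observation $k+1$ satisfies*
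$$E_k(\ell\mid\varepsilon)=E(\operatorname{sgn}S\mid\varepsilon)+\mathcal O,\qquad E_k(\mathbf h\mathbf h')=\mathbf V+\mathcal O,\qquad E_k(\boldsymbol\xi\mathbf h')=\mathbf W_k(0)\mathbf K+\mathcal O .$$

*Proof of Lemma 4.* The matrix $\mathbf R_k=\mathbf M_k-\mathbf F_k(0)=\mathbf R+\mathcal O$ is positive definite if $d_*$ is small. The design therefore has full rank, and (2) applies.

The regression residuals have the form $\boldsymbol\theta_k'\mathbf h_i-\mathbf w_k'\boldsymbol\xi_i$ with $\boldsymbol\theta_k=(-\beta_{0k},-\beta_{1k},1)'$. Minimizing first over $\mathbf w_k$ gives
$$\mathbf w_k=\mathbf W_k(0)\boldsymbol\theta_k,\qquad\boldsymbol\theta_k=\frac{\mathbf R_k^{-1}\boldsymbol\iota}{\boldsymbol\iota'\mathbf R_k^{-1}\boldsymbol\iota},\qquad\mathrm{RSS}=p\,\boldsymbol\theta_k'\mathbf R_k\boldsymbol\theta_k .$$
Further, $\|\mathbf w_k\|^2=\boldsymbol\theta_k'\partial\mathbf F_k(0)\boldsymbol\theta_k$ and $\partial\mathbf F(t,0)=\mathbf H/(t-1)$. Cauchy's estimate on the disc $|\zeta|\le r$ then yields
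$$\boldsymbol\theta_k=\boldsymbol\theta+\mathcal O,\qquad\|\mathbf w_k\|=\sigma+\mathcal O,\qquad\|\mathbf w_k\|_\infty=\mathcal O.\tag{15}$$
In particular, $\|\mathbf w_k\|$ is bounded away from zero.

Block inversion gives $L=q(0)+p^{-1}\mathbf r_\circ'\mathbf R_\circ^{-1}\mathbf r_\circ$. Here $\mathbf r_\circ$ consists of the first two entries of $\mathbf r(0)$, and $\mathbf R_\circ$ is the leading $2\times2$ block of $\mathbf R_k$. Thus $E_k|L-1/(t-1)|\le\epsilon_p$. Since $E_ks^2\le C$, the right side of (2) equals $\kappa_k+\varrho$, where $E_k|\varrho|\le\epsilon_p$ and
$$\kappa_k=\frac{\bar\ell_k\,\boldsymbol\theta_k'\mathbf R_k\boldsymbol\theta_k}{(t-1)(1-\bar\ell_k^2)}=\kappa+\mathcal O .$$
Put $\tilde s=\beta_{0k}-\kappa_k+\beta_{1k}u+\mathbf w_k'\mathbf v^*$. We first prove the lemma with $\operatorname{sgn}\tilde s$ in place of $\ell$, conditioning on $\varepsilon$. The first two columns of $E_k(\boldsymbol\xi\mathbf h')$ vanish exactly. It is therefore enough to evaluate the means of $\operatorname{sgn}\tilde s$ and $(\mathbf x'\mathbf v^*)\operatorname{sgn}\tilde s$, uniformly over unit vectors $\mathbf x$.

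In the delocalized scenario, the coefficient of $\mathbf v^*$ in $\tilde s$ is $\beta_{1k}\mathbf e+\mathbf w_k$. Its norm is bounded below and its entries are $\mathcal O$. By Lemma 2 we may take $\mathbf v^*$ normal at a cost $\mathcal O$. Then $u$ and $\boldsymbol\xi$ are independent, and
$$E_k(\boldsymbol\xi\operatorname{sgn}\tilde s\mid u)=\frac2{\|\mathbf w_k\|}\,\phi\Big(\frac{\beta_{0k}-\kappa_k+\beta_{1k}u}{\|\mathbf w_k\|}\Big)\mathbf w_k .\tag{16}$$
By (15), its mean is $\chi\mathbf w_k+\mathcal O$. The means of $\operatorname{sgn}\tilde s$ and $u\operatorname{sgn}\tilde s$ are Lipschitz functions of $\boldsymbol\theta_k,\kappa_k$ and $\|\mathbf w_k\|$. The three claims follow.

In the localized scenario, condition also on the first $n_0$ components of $\mathbf v^*$. Lemma 2 lets us take the remaining components normal at a cost $\mathcal O$. The conditional means are then Lipschitz functions of the conditional mean of $\tilde s$. The first $n_0$ entries of $\mathbf w_k$ have norm $\mathcal O$, so deleting them costs another $\mathcal O$. By exchangeability, the first $n_0$ entries of $\boldsymbol\xi$ have mean zero given $(\varepsilon,u)$, and they now contribute nothing. The other entries obey (16), and the claims follow as before.

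It remains to replace $\operatorname{sgn}\tilde s$ by $\ell$. The same applications of Lemma 2, with $j=0,2$, give for every $\epsilon>0$
$$E_k[1+(\mathbf x'\mathbf v^*)^2;\ |\tilde s|\le\epsilon]\le C\epsilon+\mathcal O .$$
The two labels can differ only if $|\tilde s|\le\epsilon$ or $|\varrho|>\epsilon$. Choose $\epsilon=\epsilon_p^{1/2}$, and use the Markov and Cauchy–Schwarz inequalities on the second event. After enlarging $\epsilon_p$, this gives $E_k[1+|\mathbf x'\mathbf v^*|;\ \ell\ne\operatorname{sgn}\tilde s]=\mathcal O$. ∎

**Step 5: the stream phase.** The resolvent identity gives $\mathbf G_k\mathbf W_k(0)=\nabla\mathbf W_k$ and $\mathbf W_k'\mathbf W_k(0)=\nabla\mathbf F_k$. Substituting Lemma 4 into (12)–(13), we obtain entrywise
$$pE_k(\mathbf W_{k+1}-\mathbf W_k)=\omega\{(\nabla\mathbf W_k)\mathbf K-\partial\mathbf W_k\}+\mathcal O,$$
$$pE_k(\mathbf F_{k+1}-\mathbf F_k)=\omega\{g\mathbf V+(\nabla\mathbf F_k)\mathbf K+\mathbf K'\nabla\mathbf F_k-\partial\mathbf F_k\}+\mathcal O,$$
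and $pE_k(\mathbf M_{k+1}-\mathbf M_k)=\mathbf V+\mathcal O$.

Since $D_k$ contains the disc $|\zeta|\le r$, the maximum principle gives $\sup_{D_k}|\nabla Y|\le(2/r)\sup_{D_k}|Y|$. Subtracting (9) and $\dot{\mathbf M}=\mathbf V$, we see that the entries of (14) satisfy condition 2 of Lemma 3. Condition 1 holds by Step 2, because $\mathbf F$ and $\partial_t\mathbf F$ are bounded on $\Omega$. The condition on $D_k$ holds because $|\omega|\le1$ and $\operatorname{Re}\omega\ge0$.

Thus $\max_{k\le k^*}d_k=o_P(1)$. Together with (10), this shows that with probability tending to one no stopping occurs. The first assertion of Lemma 4 now proves Theorem 1. ∎

### A.2 Proof of Theorem 2

The following reduction applies to both scenarios of Section 3. Write $\beta=\beta_1$ and $v=EU^2=1+a^2$, and define
$$\psi_1(\tau)=\frac1vE\{U\operatorname{sgn}(U+\tau Z)\},\qquad\psi_2(\tau)=\frac1\tau E\{Z\operatorname{sgn}(U+\tau Z)\}=\frac2\tau E\phi(U/\tau).$$
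Put $\rho=(1-1/t)\tau^2$ and $\mathcal N=E(\operatorname{sgn}S-\beta U)^2=1-2v\beta\psi_1+v\beta^2$. Since $\rho=t(t-1)\sigma^2/(t\beta)^2$, the system (3)–(5) becomes
$$\frac d{dt}(t\beta)=\psi_1,\qquad\dot\rho=\frac{\mathcal N}{(t\beta)^2}-\frac{2(\psi_1-\psi_2)}{t\beta}\,\rho,\qquad\beta(t_0)=\frac av,\quad\rho(t_0)=\frac{vy}{a^2}.\tag{17}$$
Both $\psi_1$ and $\beta(t_0)$ lie in $(0,v^{-1/2}]$, so $\beta$ does too. Hence $0\le\mathcal N\le2$. Also $\rho\le\tau^2\le\rho/(1-y)$.

**Lemma 5.**

1. *If $\psi_1<\psi_2$ on $(0,\infty)$, then $\tau(t)\to\infty$.*
2. *If $\psi_1>\psi_2$ on $(0,\infty)$, then $\tau(t)\to0$.*
3. *If $\psi_1>\psi_2$ on some interval $(0,\tau_1]$, then $\tau(t)\to0$ for all sufficiently small $y$.*

*Proof of Lemma 5.* In case 1, $\rho$ increases. If it were bounded, $\tau$ would stay in a compact subset of $(0,\infty)$. Then (17) would give $\dot\rho\ge c/t$, a contradiction.

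In case 2, note that $\psi_1$ is positive and continuous on $[0,\infty)$, and $\tau\psi_1\to2\phi(0)$ as $\tau\to\infty$. So $\psi_1\ge c(1+\rho)^{-1/2}$. By (17), $\sqrt{1+\rho}+1/(ct\beta)$ is nonincreasing. Hence $\rho$ is bounded, and $\psi_1$ and $\beta$ are bounded below. It follows that $\rho+C/t$ is nonincreasing, so $\rho$ converges. A positive limit would give $\dot\rho\le-c/t$ for large $t$, which is impossible.

In case 3, as long as $\tau\le\tau_1$ we have $\beta\ge c$, with $c$ independent of $y$. On this time interval $\rho\le vy/a^2+2y/c^2$. For small $y$, $\tau$ therefore never reaches $\tau_1$, and the last argument of case 2 applies. ∎

Now let $\eta$ be normal. Put $z=a/\sqrt{1+\tau^2}$, so that $P(t)=\Phi(-z)$. Gaussian integration by parts gives
$$\psi_2=\frac{2\phi(z)}{\sqrt{1+\tau^2}},\qquad v\psi_1=a\{2\Phi(z)-1\}+\psi_2,\qquad\psi_1-\psi_2=\frac av\Psi(z),\tag{18}$$
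where
$$\Psi(z)=2\Phi(z)-1-2z\phi(z)=2\int_0^zx^2\phi(x)\,dx\in\big(0,\min(1,z^3)\big).$$
From (17),
$$t\frac d{dt}\log\tau^2=\frac{\mathcal N-\sigma^2}{(t-1)\sigma^2}-\frac{2(\psi_1-\psi_2)}\beta.\tag{19}$$

*Part 1.* At $t_0$ we have $(t-1)\sigma^2=1/v$ and $\beta=a/v$. With $P=P(t_0)$, (18) gives
$$v\mathcal N=1+4a^2P-4z\phi(z),\qquad\Psi(z)=1-2P-2z\phi(z).$$
The right side of (19) is therefore $(4+\Delta^2)P-1/(1-y)$. With correct labels, $\tau^2=v/\{a^2(t-1)\}$, and the corresponding value is $-1/(1-y)$. Both errors are the same increasing function of $\tau^2$, so the ratio of their slopes is $w$.

*Part 2.* Fix $y<1/2$ and let $a\to0$, so that $\tau_0\asymp1/a$. Consider the maximal time interval starting at $t_0$ on which $\tau\ge\tau_0/2$. There, uniformly in $t$, (17)–(18) give
$$\beta=O(a),\qquad\mathcal N=1+O(a^2),\qquad\tau\psi_2=2\phi(0)+O(a^2),\qquad\tau(\psi_1-\psi_2)=O(a^6).$$
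Equation (4) can be written as
$$t(t-1)\frac{d\sigma^2}{dt}=\mathcal N-\sigma^2+2(t-1)\sigma(\tau\psi_2-\sigma).$$
Choose $0<\sigma_-<\sigma_+<1$ such that both $\sqrt{y/(1-y)}$ and $2\phi(0)$ lie strictly between them. For small $a$, $\sigma(t_0)$ lies between them too. The right side above is positive at $\sigma_-$ and negative at $\sigma_+$, so $\sigma$ stays in $[\sigma_-,\sigma_+]$.

Since $\beta=\sigma/\tau$, the right side of (19) is at least $c/t-Ca^6$. With $x=\log(t/t_0)$, this gives
$$\log(\tau^2/\tau_0^2)\ge cy(1-e^{-x})-Ca^6x .$$
The lower bound is concave in $x$ and vanishes at 0. For small $a$ it is positive at $x=cy/(2Ca^6)$. The maximal interval therefore extends at least this far, and $\tau>\tau_0$ for $0<x\le cy/(2Ca^6)$.

*Part 3.* By (18) and Lemma 5, $\tau\to0$. Hence $\beta\to\psi_1(0)=\mu_a/v$ and $2(\psi_1-\psi_2)/\beta\to\gamma>0$. Then (17) gives $\rho=O(t^{-\epsilon})$ for some $\epsilon\in(0,1)$. The functions $\psi_j$ are smooth in $\tau^2$, so they and $\beta$ approach their limits at the same rate. Thus
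$$\dot\rho=\frac{A_0+O(t^{-\epsilon})}{t^2}-\frac{\gamma+O(t^{-\epsilon})}t\,\rho,\qquad A_0=\frac{v(v-\mu_a^2)}{\mu_a^2}.$$
This linear equation has an integrating factor asymptotic to $t^\gamma$. If $\gamma>1$, then $\rho\sim A_0/\{(\gamma-1)t\}$. If $\gamma=1$, then $\rho\sim A_0t^{-1}\log t$. If $\gamma<1$, then $t^\gamma\rho$ has a finite limit, which is positive because $\rho(t_0)>0$ and $\mathcal N\ge0$. The stated rates follow from $P(t)-\Phi(-a)\sim a\phi(a)\rho/2$.

Finally, the series $\Phi(a)-\frac12=\phi(a)\sum_{j\ge0}a^{2j+1}/(2j+1)!!$ yields
$$\frac2{2-\gamma}=1+\sum_{j\ge2}\frac{a^{2j}}{(2j-1)!!\,(1+a^2)}.$$
The right side increases strictly from 1 to $\infty$, and equals 2 at $a\approx1.566$. ∎

### A.3 Proof of Theorem 3

*Part 1.* Here $\eta$ is a normal scale mixture whose mixing variable $V$ is the average of $n_0$ independent copies of the original one. It is positive and nonconstant, with mean 1. Put $h(x)=2\phi(a/\sqrt x)/\sqrt x$. Repeating (18) conditionally on $V$ gives
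$$v(\psi_1-\psi_2)=aE\Psi\Big(\frac a{\sqrt{V+\tau^2}}\Big)+E\{(V-1)h(V+\tau^2)\}.\tag{20}$$
By Lemma 5, it suffices to show that (20) is negative for all $\tau>0$ once $a$ is small. Suppose instead that it is nonnegative along a sequence with $a\to0$ and $\tau\to\tau_*\in[0,\infty]$.

If $\tau_*<\infty$, the first term tends to zero. The integrand of the second is at most $V$. By the reverse Fatou lemma, the upper limit of (20) is at most
$$2\phi(0)E\{(V-1)(V+\tau_*^2)^{-1/2}\}<0 .$$

If $\tau_*=\infty$, multiply (20) by $\tau^3$. The first term is then at most $a^4$, and the second equals
$$E\big[(V-1)\,\tau^3\{h(V+\tau^2)-h(1+\tau^2)\}\big].$$
Since $h$ decreases on $(a^2,\infty)$, this integrand is eventually nonpositive. It converges to $-\phi(0)(V-1)^2$, so the upper limit is again negative. Both cases give a contradiction.

*Part 2.* Let $f$ be the density of $U$, and let $f^*(u)=v^{-1}\int_{|u|}^\infty xf(x)\,dx$. Integration by parts gives
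$$\psi_1-\psi_2=\frac4\tau\int_0^\infty(f^*-f)(u)\,\phi(u/\tau)\,du,\tag{21}$$
$$\int_0^\infty(f^*-f)\,du=0,\qquad\int_0^\infty u^2(f^*-f)\,du=\frac{EU^4-3v^2}{6v}=\frac{3-2a^4}{6v}.\tag{22}$$

Rescaling $U$ does not change the sign pattern of $f^*-f$. To find this pattern, consider $\sqrt2U$ and put $\alpha=\Delta/\sqrt2$. Its density is $\frac12e^{-\alpha}\cosh u$ on $[0,\alpha]$ and $\frac12e^{-u}\cosh\alpha$ on $[\alpha,\infty)$. On $[\alpha,\infty)$,
$$f^*-f=\frac{u-1-\alpha^2}{2+\alpha^2}\,f,$$
which is first negative and then positive. On $[0,\alpha]$, $f^*$ decreases and $f$ increases. Finally, $f^*(0)-f(0)$ has the sign of $\alpha e^\alpha-1-\alpha^2$, an increasing function of $\alpha$. The sign pattern on $(0,\infty)$ is therefore $(-,+)$ if $\alpha\le\alpha_*$, and $(+,-,+)$ if $\alpha>\alpha_*$.

Suppose $\alpha\le\alpha_*$, and let $u_1$ be the point of sign change. By (22), we may subtract $\phi(u_1/\tau)$ from $\phi(u/\tau)$ in (21). The integrand is then negative almost everywhere. Lemma 5(1) gives $P(t)\to1/2$ for every $y$.

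Suppose $\alpha>\alpha_*$. As $\tau\to0$, (21) tends to $2\{f^*(0)-f(0)\}>0$. Lemma 5(3) gives $P(t)\to P(\eta>a)<1/2$ for small $y$. This proves the equivalence.

Finally suppose $\Delta^4\ge24$. Then $\alpha>\alpha_*$ and $3-2a^4\le0$. The function $\phi(u/\tau)$ is decreasing and strictly convex in $u^2$. Let $c_0-c_1u^2$, with $c_1>0$, agree with it at the two points of sign change. The difference $\phi(u/\tau)-c_0+c_1u^2$ has the same signs as $f^*-f$. By (22),
$$\int_0^\infty(f^*-f)\phi(u/\tau)\,du>-c_1\frac{3-2a^4}{6v}\ge0 .$$
Lemma 5(2) gives $P(t)\to P(\eta>a)=\frac12e^{-\Delta/\sqrt2}$ for every $y$. ∎

## References

- Bai ZD, Saranadasa H (1996) Effect of high dimension: by an example of a two sample problem. *Stat Sinica* 6:311–329.
- Bai ZD, Silverstein JW (2010) *Spectral analysis of large dimensional random matrices*, 2nd edn. Springer.
- Benveniste A, Goursat M, Ruget G (1980) Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications. *IEEE Trans Autom Control* 25:385–399.
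- Chung KL (1954) On a stochastic approximation method. *Ann Math Stat* 25:463–483.
- Collins-Woodfin E, Paquette C, Paquette E, Seroussi I (2023) Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977.
- Dabagia M, Fernandez M (2024) The smallest singular value of inhomogenous random rectangular matrices. arXiv preprint.
- Davis D, Díaz M, Wang K (2021) Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
- Frei S, Zou D, Chen Z, Gu Q (2022) Self-training converts weak learners to strong learners in mixture models. *Proc AISTATS*.
- Friedman HP, Rubin J (1967) On some invariant criteria for grouping data. *J Am Stat Assoc* 62:1159–1178.
- Jackson Q, Landgrebe D (2001) An adaptive classifier design for high-dimensional data analysis with a limited training data set. *IEEE Trans Geosci Remote Sens* 39:2664–2679.
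- Li Z, Yao J (2016) On two simple and effective procedures for high dimensional classification of general populations. *Stat Papers* 57:381–405. arXiv:1501.01763.
- Matulef K, O'Donnell R, Rubinfeld R, Servedio RA (2010) Testing halfspaces. *SIAM J Comput* 39:2004–2047.
- McLachlan GJ (1975) Iterative reclassification procedure for constructing an asymptotically optimal rule of allocation in discriminant analysis. *J Am Stat Assoc* 70:365–369.
- McLachlan GJ, Ganesalingam S (1982) Updating a discriminant function on the basis of unclassified data. *Commun Stat Simul Comput* 11:753–767.
- O'Neill TJ (1978) Normal discrimination with unclassified observations. *J Am Stat Assoc* 73:821–826.
- Oymak S, Gulcu TC (2020) Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.
- Saranadasa H (1993) Asymptotic expansion of the misclassification probabilities of D- and A-criteria for discrimination from two high dimensional populations using the theory of large dimensional random matrices. *J Multivar Anal* 46:154–174.
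- Sato Y (1975) A method of self-recovering equalization for multilevel amplitude-modulation systems. *IEEE Trans Commun* 23:679–682.
- Scudder HJ (1965) Probability of error of some adaptive pattern-recognition machines. *IEEE Trans Inf Theory* 11:363–371.
- Takahashi T (2022) The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739.
- Titterington DM (1976) Updating a diagnostic system using unconfirmed cases. *Appl Stat* 25:238–247.
- von Soosten P, Warzel S (2019) Random characteristics for Wigner matrices. *Electron Commun Probab* 24.
- Wu M, Yang AY, Sun Q (2026) Why self-training helps and hurts: denoising vs. signal forgetting. arXiv:2602.14029.
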